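\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ind}[2]{\mathbf{Ind}_{#1}(#2)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
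\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{An inverse theorem for the index of invariance\\
and for least squares problems with commuting weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the solutions $x_{b,M} := \argmin_{x \in \cS} \|M^{-1/2}(b-Ax)\|_2$ over a subspace $\cS$ of $\R^n$ or $\C^n$. Here $A$ is Hermitian and invertible, and $M$ runs over a set of positive definite weights that commute with each other and with $A$. Cambier and Sarkar proved that for $M = A+\omega I$ the solutions move in at most $\dim(\cS+A\cS)-\dim \cS$ directions, the same for all $b$. We prove a converse for every set of commuting weights. Suppose that the differences $x_{b,M}-x_{b,M'}$, over all $b$, $M$ and $M'$, span $d$ dimensions, and normalize one weight to be the identity. After adding or removing at most $d(d+1)/2$ dimensions, $\cS$ becomes the sum of an invariant subspace and at most $d$ Krylov subspaces of a single matrix. On the invariant subspace that these Krylov subspaces generate, the joint eigenvalues of the weights lie on an algebraic curve of degree at most $d$. The bound $d(d+1)/2$ is attained, and does not depend on $n$, on $\dim\cS$, or on the number of weights. For weights $A^s$ with $A$ positive definite, we deduce that either $\cS$ is within $d(d+1)/2$ dimensions of an invariant subspace, or the exponents $s$ lie in an arithmetic progression with $d+1$ terms. The method also gives a sharp inequality for Hermitian $2\times 2$ block matrices: $\rank g(A)_{21} \le \rank A_{21}\cdot\rank (e^A)_{21}$ for every function $g$.
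\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A$ be positive definite and let $\cS$ be the Krylov subspace $\cK_k(A,b)$. Hallman and Gu \cite{HG} found that the solutions of
\begin{equation}
\label{eq:pencil}
\argmin_{x\in\cS}\ \|(A+\omega I)^{-1/2}(b-Ax)\|_2, \qquad \omega \ge 0,
\end{equation}
all lie on the segment joining the CG \cite{HS} and MINRES \cite{PS} iterates. (They work with normal equations, where the endpoints are the LSQR and LSMR iterates.) Cambier and Sarkar \cite{CS} traced the collinearity to one integer, the \emph{index of invariance} $\Ind{A}{\cS} := \dim(\cS+A\cS)-\dim\cS$. For any subspace $\cS$, the differences of solutions of \eqref{eq:pencil} lie in a subspace of dimension $\Ind{A}{\cS}$ that does not depend on $b$. Krylov subspaces have index at most one.

This explains one family of norms, and raises the inverse question. For which families of norms, and which subspaces, do the least squares solutions move in few directions? We answer this question when the weights defining the norms commute, as they do whenever they are functions of $A$. Apart from subspaces that are nearly invariant, there is only one mechanism: the eigenvalues of the weights lie on an algebraic curve of low degree, and $\cS$ is nearly a block Krylov subspace adapted to that curve. In \eqref{eq:pencil} the curve is a straight line.

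The question amounts to describing the subspaces $\cN$ that grow little when multiplied by a space $\cL$ of commuting matrices, a linear analogue of the inverse problem for sumsets. For diagonal matrices, $\cL\cN$ is a Schur product of codes. Mirandola and Z\'emor \cite[Theorem 4.2]{MZ} treated the least possible growth for two MDS codes and obtained Reed--Solomon codes, which are Krylov subspaces. The recent preprints \cite{Inv26,Hull26} concern MDS codes with small squares, where curves of genus one appear in the next case. Small squares in function fields are studied in \cite{BCZ,CZ}. When $\cN$ is a power of $\cL$, small growth is a condition on the Hilbert function of a set of points, and in certain ranges it is known to force points onto a curve \cite{BGM,Pet}. In operator theory, polynomial relations between commuting operators go back to Burchnall and Chaundy \cite{BC} and to Liv\v{s}ic \cite{LKMV}. Liv\v{s}ic's polynomial is a determinant that may vanish identically, so it defines a curve only under a nondegeneracy assumption. The papers \cite{Pop,MPR} obtain invariant subspaces from almost invariance under a whole norm-closed algebra.

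Our theorem allows any amount of growth and has an optimal constant. It needs no general position, no nondegeneracy, and no relation between $\cN$ and $\cL$. We know of no earlier result of this generality. Two ideas in the proof are borrowed. The use of submodularity together with translation invariance is Hamidoune's isoperimetric method \cite{Ham}, and the passage from $\cN$ to $\cN+G\cN$ or $\cN\cap G^{-1}\cN$ to lower an index appears in Popov's work \cite{Pop}.

\subsection{Contributions}
\label{ssec:contrib}

Let $d$ be the dimension spanned by all differences of solutions, over all right-hand sides, for a set of commuting weights. We measure the distance between subspaces by
\[
\dist(\cS,\cS') := \dim(\cS+\cS')-\dim(\cS\cap\cS'),
\]
and write $\delta_A(\cS)$ for the distance from $\cS$ to the nearest $A$-invariant subspace. All our statements concern exact dimensions and ranks.
\begin{enumerate}[(i)]
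\item We prove (Section~\ref{sec:main}) that $\cS$ is within distance $d(d+1)/2$ of a subspace built from an algebraic curve of degree at most $d$, together with a converse.
\item We show (Section~\ref{sec:tight}) that the distance $d(d+1)/2$ is attained for every $d$, already with three weights.
\item We deduce (Section~\ref{ssec:lines}) that if $d=1$ and $\cS$ is at distance at least two from every invariant subspace, then $\cS$ is a Krylov subspace plus an invariant subspace, and the weights form a pencil on the space generated by the Krylov subspace.
\item For the weights $A^s$, $s\in\Sigma\subseteq\R$, with $A$ positive definite, we show (Section~\ref{ssec:powers}) that $\delta_A(\cS) > d(d+1)/2$ forces $\Sigma$ into an arithmetic progression with $d+1$ terms. Both numbers are optimal.
\item We prove (Section~\ref{ssec:product}) the sharp inequality $\delta_A(\cS)\le \Ind{A}{\cS}\,\Ind{B}{\cS}$, where $B=e^A$ with $A$ Hermitian, or $B=A^s$ with $A$ positive definite and $s$ irrational.
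\end{enumerate}

\subsection{The main result}
\label{ssec:summary}

A \emph{commuting family} is the linear span $\cL$ of a set of commuting positive definite matrices in $\F^{n\times n}$ ($\F=\R$ or $\C$), one of which is $I$.

\begin{definition}
\label{def:alg}
A subspace $\cS'$ is \emph{algebraic of width $e$} for $\cL$ if there are a positive definite $G\in\cL$, an $\cL$-invariant subspace $\cU$, vectors $v_1,\dots,v_e\in\cU^\perp$, integers $k_1,\dots,k_e\ge1$, and a linear map $M\mapsto F^M$ from $\cL$ to the polynomial matrices $\F[t]^{e\times e}$, such that
\begin{enumerate}[(a)]
\item $\cS' = \cU+\cK_{k_1}(G,v_1)+\dots+\cK_{k_e}(G,v_e)$;
\item $Mv_j=\sum_i F^M_{ij}(G)\,v_i$ and $\deg F^M_{ij}\le k_i-k_j+1$, for all $M\in\cL$ and all $i,j$;
\item the matrices $F^M$ commute, $F^I=I$, and $F^G=tI$.
\end{enumerate}
We write $\cH$ for the smallest $G$-invariant subspace containing $v_1,\dots,v_e$.
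\end{definition}

Thus $\cU\subseteq\cS'\subseteq\cU\oplus\cH$, and the algebraic subspaces of width $0$ are the invariant ones.

\begin{theorem}
\label{thm:main}
Let $A\in\F^{n\times n}$ be Hermitian and invertible, let $\cM$ be a nonempty set of positive definite matrices that commute with each other and with $A$, and let $\cS$ be a subspace of $\F^n$. Define
\[
x_{b,M} := \argmin_{x\in\cS}\|M^{-1/2}(b-Ax)\|_2, \qquad
\cX := \Span\{x_{b,M}-x_{b,M'} \mid b\in\F^n,\ M,M'\in\cM\},
\]
and $d:=\dim\cX$. Fix $M_0\in\cM$, and put $\cL := \Span\{M_0^{-1}M \mid M\in\cM\}$ and $m:=\dim\cL-1$.
\begin{enumerate}[(i)]
\item For some $0\le e\le d$ there is a subspace $\cS'$, algebraic of width $e$ for $\cL$, with
\begin{equation}
\label{eq:main}
\dist(\cS,\cS')\ \le\ \frac{d(d+1)}{2}-\frac{e(e+1)}{2}.
\end{equation}
\item For every algebraic subspace of width $e$, the space $\cH$ is $\cL$-invariant, and the joint eigenvalues of $\cL$ on $\cH$ lie on an algebraic curve in $\C^m$ of degree at most $e$. Moreover, $\cH$ has an orthonormal basis in which all of $\cL$ is block tridiagonal, with blocks of size at most $e$.
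\item Conversely, $d\le e+m\dist(\cS,\cS')$ for every algebraic subspace $\cS'$ of width $e$.
\end{enumerate}
\end{theorem}

For a bounded number of parameters $m$, parts (i) and (iii) form a characterization: $d$ is bounded if and only if $\cS$ is at bounded distance from an algebraic subspace of bounded width.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} identifies $d$ with an index of invariance and collects the properties of that index. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and shown to be sharp in Section~\ref{sec:tight}. Section~\ref{sec:apps} contains the applications, and Section~\ref{sec:open} some open problems. Two classical lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and notation}
\label{ssec:defn}

We write $\cK_k(G,v):=\Span\{v,Gv,\dots,G^{k-1}v\}$, which is $\{0\}$ for $k\le0$. A polynomial with a negative degree bound is zero. The number $\dist(\cS,\cS')$ is the least number of steps leading from $\cS$ to $\cS'$, where a step adds or removes one dimension. It is a metric, and taking orthogonal complements preserves it.

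For a linear space $\cL$ of matrices containing $I$, let $\cL\cN:=\Span\{Mx \mid M\in\cL,\ x\in\cN\}$ and
\[
\Ind{\cL}{\cN} := \dim\cL\cN-\dim\cN .
\]
For $\cL=\Span\{I,A\}$ this is the index $\Ind{A}{\cN}$ of \cite{CS}.

A commuting family is closed under adjoints and has an orthonormal basis of common eigenvectors. A \emph{joint eigenvalue} is a linear functional $\chi$ such that $Mu=\chi(M)u$ for some $u\ne0$ and all $M\in\cL$. After fixing a basis $I,M_1,\dots,M_m$ of $\cL$, we identify any complex-valued functional with $\chi(I)=1$ with the point $(\chi(M_1),\dots,\chi(M_m))\in\C^m$. An \emph{algebraic curve} is an algebraic subset of $\C^m$ whose components all have dimension one. Its \emph{degree} is the number of its points on a generic hyperplane. The empty set counts as a curve of degree $0$.

We will use twice the following fact.
\begin{equation}
\label{eq:nullity}
\text{If $\Theta$ is analytic and $\Theta(t_0)$ has nullity $\mu$, then $\det\Theta$ vanishes to order at least $\mu$ at $t_0$.}
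\end{equation}
Indeed, after multiplication by a constant invertible matrix, $\mu$ rows of $\Theta$ vanish at $t_0$.

\subsection{Problem statement}
\label{ssec:problem}

We keep the notation of Theorem~\ref{thm:main}. The problem is to describe the pairs $(\cM,\cS)$ for which $d$ is small. The first step is to eliminate $A$ and $b$, using the standard description of weighted least squares by oblique projectors. The case $d=0$ of the next lemma is Kruskal's theorem \cite{Kru}, and for the weights $A+\omega I$ it recovers the dimension bound of \cite{CS}.

\begin{lemma}
\label{lem:d}
We have $d=\Ind{\cL}{\cS^\perp}=\dim\cS-\dim\{x \mid \cL x\subseteq\cS\}$.
\end{lemma}

\begin{proof}
Let $\cW:=A\cS$ and $\cR:=\sum_{M\in\cM}M\cW^\perp$. The normal equations say that $b-Ax_{b,M}\in M\cW^\perp$. So $Ax_{b,M}=P_Mb$, where $P_M$ projects onto $\cW$ along $M\cW^\perp$. A vector $(P_M-P_{M'})b$ is a difference of two residuals, so $A\cX\subseteq\cR\cap\cW$. Since $\cR$ contains the kernel of $P_{M_0}$, we have $\cR\cap\cW=P_{M_0}\cR$. For $b\in M\cW^\perp$ we have $P_{M_0}b=(P_{M_0}-P_M)b\in A\cX$. Hence
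\begin{equation}
\label{eq:AX}
A\cX=\cR\cap\cW, \qquad d=\dim\cR-\dim\cW^\perp .
\end{equation}
Now $\cW^\perp=A^{-1}\cS^\perp$ and $\cR=A^{-1}M_0\,\cL\cS^\perp$, which gives the first formula. The second follows from $(\cL\cS^\perp)^\perp=\{x \mid \cL x\subseteq\cS\}$.
\end{proof}

Two examples show what an inverse theorem has to account for.

\begin{example}
\label{ex:cubic}
Let $A$ be positive definite, $Y:=(A^3+I)^{1/2}$, and $\cL:=\Span\{I,A,Y\}$. Let $\cS_k$ be spanned by the vectors $A^iY^jv$ with $i\ge0$, $j\in\{0,1\}$ and $2i+3j\le k$. Then $\cL\cS_{k-3}\subseteq\cS_k$ and $\dim\cS_k/\cS_{k-3}\le3$, so $d\le3$ however large $k$ is. The joint eigenvalues lie on the elliptic curve $y^2=x^3+1$.
\end{example}

\begin{example}
\label{ex:triangle}
Let $\cL=\Span\{I,M_1,M_2\}$ be any commuting family, and let $\cS_k$ be spanned by the vectors $M_1^iM_2^jv$ with $i,j\ge0$ and $i+j<k$. Then $\cL\cS_{k-1}\subseteq\cS_k$, so $d\le k$. No relation between $M_1$ and $M_2$ is needed, but $\dim\cS_k\le k(k+1)/2$.
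\end{example}

\begin{remark}
Commutativity is essential. Take $A=I$ and a line $\cY\subseteq\cS$, and let $\cM$ consist of all positive definite $M$ with $M\cS^\perp\subseteq\cS^\perp+\cY$. Formula \eqref{eq:AX} does not use commutativity and gives $d\le1$, although the diagonal blocks of the weights are arbitrary positive definite matrices.
\end{remark}

\subsection{Properties of the index of invariance}
\label{ssec:index}

\begin{lemma}
\label{lem:index}
Let $\cL$ be a space of matrices of dimension $m+1$ containing $I$, and let $\cP,\cQ$ be subspaces.
\begin{enumerate}[(i)]
\item If $G$ is invertible and commutes with $\cL$, then $\Ind{\cL}{G\cP}=\Ind{\cL}{\cP}$.
\item $\Ind{\cL}{\cP+\cQ}+\Ind{\cL}{\cP\cap\cQ}\le\Ind{\cL}{\cP}+\Ind{\cL}{\cQ}$, with equality if and only if $\cL(\cP\cap\cQ)=\cL\cP\cap\cL\cQ$.
\item $|\Ind{\cL}{\cP}-\Ind{\cL}{\cQ}|\le m\dist(\cP,\cQ)$.
\end{enumerate}
\end{lemma}

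\begin{proof}
\begin{enumerate}[(i)]
\item We have $\cL G\cP=G\cL\cP$.
\item We have $\cL(\cP+\cQ)=\cL\cP+\cL\cQ$ and $\cL(\cP\cap\cQ)\subseteq\cL\cP\cap\cL\cQ$. Now count dimensions.
\item This is trivial for $m=0$. Otherwise, adding one dimension to $\cP$ raises $\dim\cL\cP$ by between $0$ and $m+1$, so it changes the index by at most $m$. \qedhere
\end{enumerate}
\end{proof}

For a single matrix, the subspaces of a given index have a classical description, a form of the Kronecker--Brunovsk\'y normal form \cite{Bru}. A proof is given in Appendix~\ref{app:krylov}.

\begin{lemma}
\label{lem:krylov}
Let $G$ be Hermitian, let $\Ind{G}{\cS}=e$, and let $\cU$ be the largest $G$-invariant subspace of $\cS$. There are $v_1,\dots,v_e\in\cU^\perp$ and $k_1,\dots,k_e\ge1$ such that the vectors $G^lv_i$, $1\le i\le e$, $0\le l\le k_i$, are linearly independent, and for every $l\ge0$
\begin{equation}
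\label{eq:krylov}
\cS^{[l]}:=\{x \mid x,Gx,\dots,G^lx\in\cS\}=\cU\oplus\bigoplus_{i=1}^e\cK_{k_i-l}(G,v_i).
\end{equation}
\end{lemma}

\section{Proof of the main result}
\label{sec:main}

Throughout this section $\cL$ is a commuting family, and ``index'' means $\mathbf{Ind}_{\cL}$. The plan is to lower the index by small changes for as long as possible. When this process stops, a single matrix $G\in\cL$ accounts for all of the growth, and Lemma~\ref{lem:krylov} applies.

\begin{definition}
A subspace $\cN$ of index $e$ is \emph{locally minimal} if every subspace at distance at most $e$ from $\cN$ has index at least $e$.
\end{definition}

\begin{lemma}
\label{lem:descent}
Every subspace of index $d$ is within distance $d(d+1)/2-e(e+1)/2$ of a locally minimal subspace of index $e$, for some $e\le d$.
\end{lemma}

\begin{proof}
If the current subspace has index $j$ and is not locally minimal, move by a distance at most $j$ to a subspace of smaller index. The process ends at some index $e\ge0$, and each $j\in\{e+1,\dots,d\}$ is used at most once.
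\end{proof}

The next lemma is the main step. We write $\cL^2\cN$ for $\cL(\cL\cN)$.

\begin{lemma}
\label{lem:key}
Let $\cN$ be locally minimal of index $e$. There are a subspace $\cN_{-}\subseteq\cN$ with $\cL\cN_{-}=\cN$, and finitely many proper subspaces of $\cL$, such that every invertible $G\in\cL$ outside these subspaces induces bijections
\begin{equation}
\label{eq:ladder}
\cN/\cN_{-}\ \longrightarrow\ \cL\cN/\cN\ \longrightarrow\ \cL^2\cN/\cL\cN .
\end{equation}
\end{lemma}

\begin{proof}
Call a subspace \emph{critical} if it has index $e$ and is at distance at most $e$ from $\cN$.

\paragraph{Step 1: An exchange property.}
Let $\cP$ and $\cQ$ be critical with $\cP\subseteq\cN\subseteq\cQ\subseteq\cL\cP$, and let $G\in\cL$ be invertible. We claim that $\cQ+G\cP$ and $\cP\cap G^{-1}\cQ$ are critical, and that
\begin{equation}
\label{eq:exchange}
\cL(\cP\cap G^{-1}\cQ)=\cL\cP\cap G^{-1}\cL\cQ .
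\end{equation}
The subspace $\cQ+G\cP$ lies between $\cN$ and $\cL\cN$. The subspace $\cP\cap G^{-1}\cQ$ of $\cN$ is the kernel of the map $\cP\to\cL\cP/\cQ$ induced by $G$. Its dimension is therefore at least
\[
\dim\cP-(\dim\cP+e-\dim\cQ)\ \ge\ \dim\cN-e .
\]
So both subspaces are within distance $e$ of $\cN$, and both have index at least $e$. By Lemma~\ref{lem:index}(i),(ii), applied to $\cP$ and $G^{-1}\cQ$, their indices add up to at most $2e$. Hence both indices equal $e$, and the equality case of Lemma~\ref{lem:index}(ii) gives \eqref{eq:exchange}.

\paragraph{Step 2: A chain above $\cN$.}
The invertible elements of $\cL$ span $\cL$. Starting from $\cQ=\cN$ and applying Step 1 repeatedly with $\cP=\cN$, we find that $\cL\cN$ is critical. Choose a chain
\[
\cL\cN=\cQ_0\supsetneq\cQ_1\supsetneq\dots\supsetneq\cQ_c=\cN
\]
of critical subspaces into which no further critical subspace can be inserted.

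\paragraph{Step 3: A matching chain below $\cN$.}
We construct critical subspaces $\cN=\cP_0\supseteq\dots\supseteq\cP_c$ with $\cL\cP_j=\cQ_j$. Given $\cP_j$ with $j<c$, put
\[
\cP_{j+1}:=\{x\in\cP_j \mid \cL x\subseteq\cQ_{j+1}\}, \qquad
\cL_j:=\{G\in\cL \mid G\cP_j\subseteq\cQ_{j+1}\}.
\]
Since $\cL\cP_j=\cQ_j\ne\cQ_{j+1}$, the subspace $\cL_j$ is proper, and there are invertible elements of $\cL$ outside it. Let $G$ be any of them. By Step 1, $\cQ_{j+1}+G\cP_j$ is critical. It strictly contains $\cQ_{j+1}$ and lies in $\cQ_j$, so
\begin{equation}
\label{eq:onto}
\cQ_{j+1}+G\cP_j=\cQ_j .
\end{equation}
Multiplying by $\cL$ gives $\cL\cQ_{j+1}+G\cQ_j=\cL\cQ_j$. Thus $G$ maps $\cQ_j/\cQ_{j+1}$ onto $\cL\cQ_j/\cL\cQ_{j+1}$. These quotients have the same dimension, because $\cQ_j$ and $\cQ_{j+1}$ have the same index. So the map is also injective, that is, $\cQ_j\cap G^{-1}\cL\cQ_{j+1}=\cQ_{j+1}$. Now \eqref{eq:exchange} yields
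\[
\cL(\cP_j\cap G^{-1}\cQ_{j+1})=\cQ_{j+1}.
\]
It follows that $\cP_j\cap G^{-1}\cQ_{j+1}\subseteq\cP_{j+1}$, and the reverse inclusion is clear. So $\cP_j\cap G^{-1}\cQ_{j+1}$ equals $\cP_{j+1}$, whichever $G$ was chosen. In particular $\cP_{j+1}$ is critical and $\cL\cP_{j+1}=\cQ_{j+1}$. Together with \eqref{eq:onto}, we have shown that every invertible $G\in\cL\setminus\cL_j$ induces bijections
\[
\cP_j/\cP_{j+1}\ \longrightarrow\ \cQ_j/\cQ_{j+1}\ \longrightarrow\ \cL\cQ_j/\cL\cQ_{j+1}.
\]

Finally, put $\cN_{-}:=\cP_c$. If $G\in\cL$ is invertible and lies in no $\cL_j$, then the maps \eqref{eq:ladder} are block triangular with invertible diagonal blocks.
\end{proof}

The curve comes from the polynomial matrices $F^M$, by the usual spectral curve construction \cite{BNR}.

\begin{lemma}
\label{lem:curve}
Let $F^M$ be as in Definition~\ref{def:alg}, with $e\ge1$. Let $\cC\subseteq\C^m$ be the set of $\chi$ for which there is a nonzero row vector $w\in\C^e$ with
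\begin{equation}
\label{eq:curve}
w\,F^M(\chi(G))=\chi(M)\,w \qquad\text{for all } M\in\cL .
\end{equation}
Then $\cC$ is an algebraic curve of degree at most $e$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:curve} says that the $e\times em$ matrix with blocks $F^{M_j}(\chi(G))-\chi(M_j)I$ has rank less than $e$, so $\cC$ is algebraic. Since $F^G=tI$, the points of $\cC$ with $\chi(G)=t$ are exactly the joint eigenvalues of the commuting matrices $F^M(t)$. By simultaneous triangularization these are the linear factors of $M\mapsto\det F^M(t)$. There are between $1$ and $e$ of them, and they vary continuously with $t$. Hence $\cC$ has dimension one and no isolated points.

A hyperplane has an equation $\chi(M)=0$, where $M$ is a complex combination of $I,M_1,\dots,M_m$, and $\chi$ and $F$ are extended linearly. Each term in the expansion of $\det F^M(t)$ has degree at most $\sum_i(k_i-k_{\sigma(i)}+1)=e$, where $\sigma$ is a permutation. This determinant is nonzero for $M=I$, hence for generic $M$. Suppose that $\mu$ points of $\cC$ on the hyperplane share the value $\chi(G)=t_0$. Their vectors $w$ are linearly independent and annihilate $F^M(t_0)$. By \eqref{eq:nullity}, $t_0$ is a zero of $\det F^M$ of order at least $\mu$. So a generic hyperplane contains at most $e$ points of $\cC$.
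\end{proof}

For a vector of polynomials $p=(p_1,\dots,p_e)^\top$ we write $\pi(p):=\sum_ip_i(G)v_i$. Since $M$ commutes with $G$, the relations in Definition~\ref{def:alg}(b) are equivalent to
\begin{equation}
\label{eq:intertwine}
M\pi(p)=\pi(F^Mp)\qquad\text{for all } p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemmas~\ref{lem:d} and \ref{lem:descent}, there is a locally minimal $\cN$ of index $e\le d$ such that $\cS':=\cN^\perp$ satisfies \eqref{eq:main}. The family $\cL$ has a basis of positive definite matrices, and their positive combinations are not covered by finitely many proper subspaces. So Lemma~\ref{lem:key} holds with a positive definite $G$. Put
\[
\cS_{-2}:=(\cL^2\cN)^\perp,\qquad \cS_{-1}:=(\cL\cN)^\perp,\qquad \cS_0:=\cS',\qquad \cS_1:=\cN_{-}^\perp .
\]
As $\cL$ is closed under adjoints, $\cL\cS_j\subseteq\cS_{j+1}$ for $j=-2,-1,0$. Taking adjoints in \eqref{eq:ladder}, we see that $G$ induces bijections
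\[
\cS_{-1}/\cS_{-2}\ \longrightarrow\ \cS_0/\cS_{-1}\ \longrightarrow\ \cS_1/\cS_0
\]
between spaces of dimension $e$. Surjectivity gives $\cS'+G\cS'=\cS_1$, so $\Ind{G}{\cS'}=e$. Injectivity gives $\cS_{-1}=(\cS')^{[1]}$ and $\cS_{-2}=(\cS')^{[2]}$, in the notation of \eqref{eq:krylov}.

Let $\cU$, $v_i$ and $k_i$ be given by Lemma~\ref{lem:krylov} for $\cS'$ and $G$. Then condition (a) holds. By \eqref{eq:krylov}, the number of $i$ with $k_i\ge2$ is $\dim\cS_{-1}/\cS_{-2}=e$, so every $k_i$ is at least $2$.

Let $M\in\cL$. Since $\cU\subseteq\cS_{-1}$, the $G$-invariant subspace $M\cU$ lies in $\cS'$, and hence in $\cU$. So $\cU$ and $\cU^\perp$ are $\cL$-invariant. For $0\le l\le k_j-2$ we have $G^lv_j\in\cS_{-1}$, and therefore $G^lMv_j\in\cS'$. By \eqref{eq:krylov},
\[
Mv_j\ \in\ (\cS')^{[k_j-2]}\cap\cU^\perp=\bigoplus_i\cK_{k_i-k_j+2}(G,v_i).
\]
This defines polynomials $F^M_{ij}$ satisfying (b).

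By Lemma~\ref{lem:krylov}, $\pi$ is injective on the vectors $p$ with $\deg p_i\le k_i$ for all $i$. So (b) determines $F^M$ uniquely. It follows that $M\mapsto F^M$ is linear, $F^I=I$, and $F^G=tI$. For $M,M'\in\cL$, equation \eqref{eq:intertwine} shows that $\pi$ annihilates every column of $F^MF^{M'}-F^{M'}F^M$. The $(i,j)$ entry of this matrix has degree at most $k_i-k_j+2\le k_i$, so the matrix is zero. This proves (c).

(ii) We may assume $e\ge1$. The space $\cH$ is the range of $\pi$, so it is $\cL$-invariant by \eqref{eq:intertwine}. Let $u\in\cH$ be a common eigenvector with joint eigenvalue $\chi$. The matrices in $\cL$ are normal, so $u^*M=\chi(M)u^*$. The row $w:=(u^*v_1,\dots,u^*v_e)$ is nonzero, since otherwise $u$ would be orthogonal to $\cH$. Multiplying (b) by $u^*$ gives \eqref{eq:curve}, so $\chi$ lies on the curve of Lemma~\ref{lem:curve}.

For $j\in\mathbb{Z}$ put $\cH_j:=\sum_i\cK_{k_i+j}(G,v_i)$. These subspaces increase from $\{0\}$ to $\cH$ in steps of dimension at most $e$, and the degree bounds in (b) give $\cL\cH_j\subseteq\cH_{j+1}$. In an orthonormal basis adapted to this chain, every $M\in\cL$ is block Hessenberg on $\cH$. So is $M^*$, and hence $M$ is block tridiagonal.

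(iii) The subspace $\cU+\cH_{-1}$ has codimension at most $e$ in $\cS'=\cU+\cH_0$, and $\cL$ maps it into $\cS'$. Lemma~\ref{lem:d}, applied to $\cS'$, gives $\Ind{\cL}{\cS'^\perp}\le e$. Now apply Lemma~\ref{lem:index}(iii) to $\cS^\perp$ and $\cS'^\perp$.
\end{proof}

\begin{remark}
Definition~\ref{def:alg} can also be used to produce examples. Take commuting polynomial matrices $F^{M_1}=tI,F^{M_2},\dots,F^{M_m}$ with the degree bounds in (b). Choose $n$ points with positive coordinates on their spectral curve. Let $M_j$ be the diagonal matrix of $j$th coordinates, let $G=M_1$, and let the rows of $[v_1\ \cdots\ v_e]$ be the vectors $w$ in \eqref{eq:curve}. Then the relations in (b) hold, so $d\le e$ for the subspace $\sum_i\cK_{k_i}(G,v_i)$.
\end{remark}

\section{Tightness of bounds}
\label{sec:tight}

To show that \eqref{eq:main} is sharp, we need weights with few eigenvalues on any curve of low degree. Powers of one matrix have this property unless their exponents lie in a short arithmetic progression. The estimates of this section are used again in Section~\ref{sec:apps}.

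\subsection{Bounds on $\dim\cH$}

The first lemma is classical \cite[Part V, Problem 75]{PSz}; see Appendix~\ref{app:zeros}.

\begin{lemma}
\label{lem:zeros}
Consider either $\nu$ distinct real powers $\lambda^c$ on $(0,\infty)$, or the $\nu=ab$ functions $\lambda^ie^{j\lambda}$, $0\le i<a$, $0\le j<b$, on $\R$. A nontrivial complex linear combination of these functions has at most $\nu-1$ zeros there, counted with multiplicity.
\end{lemma}

\begin{lemma}
\label{lem:mult}
Let $A$ be a diagonalizable operator on a finite-dimensional space $\cV$, with eigenvalues in an open interval $J$. Suppose that $v_1,\dots,v_\rho$ generate $\cV$ under $A$. Let $\Theta$ be a $\rho\times\rho$ matrix of analytic functions on $J$ with $\sum_i\Theta_{ij}(A)v_i=0$ for all $j$. Then $\det\Theta$ has at least $\dim\cV$ zeros in $J$, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projector of an eigenvalue $\lambda$ of multiplicity $\mu$. The matrix $[\Pi v_1\ \cdots\ \Pi v_\rho]$ has rank $\mu$, and its product with $\Theta(\lambda)$ is zero. Now use \eqref{eq:nullity}.
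\end{proof}

In the next proof we use a standard fact about a function field $K$ of one variable over $\C$: a nonconstant $z\in K$ has exactly $[K:\C(z)]$ poles, counted with their orders \cite[Theorem 1.4.11]{Sti}.

\begin{lemma}
\label{lem:powers}
Let $A$ be positive definite, let $\Sigma$ be finite with $\{0,1\}\subseteq\Sigma\subseteq[0,1]$, and let $\cL=\Span\{A^s \mid s\in\Sigma\}$. If $\Sigma$ lies in no arithmetic progression with $e+1$ terms, then every algebraic subspace of width $e$ for $\cL$ has $\dim\cH\le e(e+3)/2$.
\end{lemma}

\begin{proof}
Extending scalars, we may assume $\F=\C$.

\paragraph{Step 1: Reduction to one component of the curve.}
Take a composition series of $\C(t)^e$ as a module over the commutative $\C(t)$-algebra generated by the matrices $F^M$. Its factors are isomorphic to fields $K_\nu$, of finite degree $e_\nu$ over $\C(t)$, with $\sum_\nu e_\nu=e$. Intersect the series with $\C[t]^e$, and let $Q_\nu\subseteq K_\nu$ be the resulting factors. By \eqref{eq:intertwine}, applying $\pi$ gives a chain of $A$-invariant subspaces of $\cH$, whose factors $\cV_\nu$ are quotients of the $Q_\nu$. Since $\sum_\nu e_\nu(e_\nu+3)\le e(e+3)$, it suffices to prove that $\dim\cV_\nu\le e_\nu(e_\nu+3)/2$.

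Fix $\nu$, and let $y_s\in K_\nu$ be the element by which $F^{A^s}$ acts. The surjection $Q_\nu\to\cV_\nu$ carries multiplication by $y_s$ to $A^s$. The element $t$ is a linear combination of the $y_s$, so they are not all constant. Any linear combination $z$ of the $y_s$ is a root of a polynomial $\det(ZI-F^M(t))$. By the degree bounds in Definition~\ref{def:alg}(b), the coefficient of $Z^{e-j}$ in this monic polynomial has degree at most $j$ in $t$. So at no place can $z$ have a pole of higher order than $t$, since $z^e$ would then dominate the other terms. Hence
\begin{equation}
\label{eq:degz}
[K_\nu:\C(z)]\le e_\nu \quad\text{for every nonconstant linear combination $z$ of the $y_s$.}
\end{equation}

\paragraph{Step 2: A relation that the powers do not satisfy.}
We claim that there are $s\in\Sigma$ and an irreducible $\Phi\in\C[X,Y]$ such that $y_s$ and $y_1$ are not both constant, $\Phi(y_s,y_1)=0$, and $\Phi(\lambda^s,\lambda)$ does not vanish identically for $\lambda>0$.

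If $y_1$ is constant, take $\Phi=Y-y_1$ and any $s$ with $y_s$ nonconstant. Otherwise, each $s\in\Sigma$ has an irreducible $\Phi_s$ with $\Phi_s(y_s,y_1)=0$, because $K_\nu$ has transcendence degree one. Suppose that $\Phi_s(\lambda^s,\lambda)\equiv0$ for every $s$. By Lemma~\ref{lem:zeros}, each $s$ is then rational, say $s=a/b$ in lowest terms. The polynomials $\Phi_s$ and $X^b-Y^a$ have infinitely many common zeros, so the first divides the second, and $y_s^b=y_1^a$. Thus $b$ divides the order of every pole of $y_1$. The same is true of the least common denominator $\ell$ of $\Sigma$, so $\ell\le e$ by \eqref{eq:degz}. But $\Sigma\subseteq\{0,1/\ell,\dots,1\}$, which contradicts the hypothesis.

\paragraph{Step 3: Counting eigenvalues.}
After an invertible linear change of variables $(X,Y)\mapsto(Z,W)$ and a scaling, $\Phi$ is monic in $W$, with degree in $W$ equal to its total degree. Let $z,w$ be the corresponding combinations of $y_s,y_1$, and let $\zeta(\lambda),\eta(\lambda)$ be the same combinations of $\lambda^s,\lambda$. Then $w$ is integral over $\C[z]$, so $z$ is not constant.

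Lift a basis of $\cV_\nu$ to $Q_\nu$, and consider the $\C[z,w]$-module that the lifts generate. It is finitely generated and torsion free over $\C[z]$. Hence it is free, of rank $\rho\le e_\nu$ by \eqref{eq:degz}. In a basis of this module, $w$ acts by a polynomial matrix $E(z)$, which is annihilated by the irreducible polynomial $\Phi$. So $\det(WI-E(Z))$ is a power of $\Phi$, and has total degree $\rho$.

Apply Lemma~\ref{lem:mult} to the images of this basis in $\cV_\nu$, with $\Theta(\lambda):=\eta(\lambda)I-E(\zeta(\lambda))$. The function $\det\Theta$ is a power of $\Phi(\lambda^s,\lambda)$, so it is not identically zero. It is a combination of the powers $\lambda^{is+j}$ with $i,j\ge0$ and $i+j\le\rho$, of which there are at most $(\rho+1)(\rho+2)/2$. By Lemma~\ref{lem:zeros}, $\dim\cV_\nu\le\rho(\rho+3)/2\le e_\nu(e_\nu+3)/2$.
\end{proof}

\subsection{Subspaces that attain the bound}

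A subspace $\cS$ of dimension $p$ is \emph{in general position} for $\cL$ if $\dim(\cS\cap\cU)=\max\{0,\,p+\dim\cU-n\}$ for every $\cL$-invariant $\cU$.

For example, let $A\in\cL$ be diagonal with distinct positive entries, so that the invariant subspaces are the coordinate subspaces, and let $\one$ be the vector of ones. Let $f_1,\dots,f_p$, with $p\le n$, be one of the systems of functions in Lemma~\ref{lem:zeros}. Then every $p\times p$ minor of $[f_1(A)\one\ \cdots\ f_p(A)\one]$ is nonzero, so the columns span a subspace in general position.

\begin{lemma}
\label{lem:general}
Let $\cS$ have dimension $p$ and be in general position. If $\cU\subseteq\cS'\subseteq\cV$ with $\cU$ and $\cV$ invariant, then
\[
\dist(\cS,\cS')\ \ge\ \min\{p,\ n-p,\ n-\dim\cV/\cU\}.
\]
In particular, the distance from $\cS$ to the nearest invariant subspace is $\min\{p,n-p\}$.
\end{lemma}

\begin{proof}
We have
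\begin{align*}
\dim(\cS+\cS')-p&\ge\dim(\cS+\cU)-p=\min\{\dim\cU,\ n-p\},\\
p-\dim(\cS\cap\cS')&\ge p-\dim(\cS\cap\cV)=\min\{n-\dim\cV,\ p\}.
\end{align*}
Adding these gives the inequality. For the last statement take $\cU=\cV$, and note that $\{0\}$ and $\F^n$ are invariant.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $d\ge1$, $p:=d(d+1)/2$, and $n\ge2p+d(d+3)/2$. Let $A\in\F^{n\times n}$ be diagonal with distinct positive entries, let $s\in(0,1)$ be irrational, and put
\[
\cM:=\{I,A^s,A\},\qquad M_0:=I,\qquad \cS:=\Span\{A^{is+j}\one \mid i,j\ge0,\ i+j<d\}.
\]
Then $\dim\cX=d$, and the distance from $\cS$ to the nearest algebraic subspace of width at most $d$ is exactly $d(d+1)/2$.
\end{theorem}

\begin{proof}
The subspace $\cS$ has dimension $p$ and is in general position. An algebraic subspace $\cS'$ of width at most $d$ has $\dim\cH\le d(d+3)/2$ by Lemma~\ref{lem:powers}. So Lemma~\ref{lem:general}, with $\cV=\cU\oplus\cH$, gives $\dist(\cS,\cS')\ge p$. Equality holds for $\cS'=\{0\}$. Finally, $\dim\cX\le d$ by Example~\ref{ex:triangle}, and a smaller value would contradict Theorem~\ref{thm:main}(i).
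\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Collinear solutions and subspaces in general position}
\label{ssec:lines}

We use the notation and assumptions of Theorem~\ref{thm:main}. The first corollary is a converse to the collinearity results of \cite{HG,CS}.

\begin{corollary}
\label{cor:line}
Suppose that $d=1$ and that $\cS$ is at distance at least $2$ from every $\cL$-invariant subspace. Then $\cS=\cU\oplus\cK_k(G,v)$ for an $\cL$-invariant $\cU$ and a positive definite $G\in\cL$. On the $G$-invariant subspace generated by $v$, each $M_0^{-1}M$ with $M\in\cM$ equals $\alpha_MG+\beta_MI$ for some scalars $\alpha_M,\beta_M$.
\end{corollary}

\begin{proof}
The hypothesis rules out $e=0$ in Theorem~\ref{thm:main}(i). So $e=1$, and \eqref{eq:main} gives $\cS'=\cS$. Each $F^M$ is a scalar polynomial of degree at most one, and \eqref{eq:intertwine} completes the proof.
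\end{proof}

For subspaces in general position, the curve contains nearly the whole spectrum.

\begin{corollary}
\label{cor:general}
Let $\cS$ be in general position for $\cL$, of dimension $p$, with $\min\{p,n-p\}>d(d+1)/2$. Then for some $1\le e\le d$, all but at most $d(d+1)/2-e(e+1)/2$ of the $n$ joint eigenvalues of $\cL$ lie on an algebraic curve of degree at most $e$.
\end{corollary}

\begin{proof}
Take $\cS'$ from Theorem~\ref{thm:main}(i). Since $\dist(\cS,\cS')<\min\{p,n-p\}$, Lemma~\ref{lem:general} gives $n-\dim\cH\le\dist(\cS,\cS')$. In particular $\cH\ne\{0\}$, so $e\ge1$. Now use Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Weights that are powers of $A$}
\label{ssec:powers}

MINRES and CG correspond to the weights $A^0$ and $A^1$. One may interpolate between them by powers instead of shifts. The next theorem shows that low dimension then requires the exponents to have arithmetic structure.

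\begin{theorem}
\label{thm:powers}
Let $A$ be positive definite, let $\Sigma\subseteq\R$ be nonempty, and let $d=\dim\cX$ for the weights $\cM=\{A^s \mid s\in\Sigma\}$ and a subspace $\cS$. If $\delta_A(\cS)>d(d+1)/2$, then $\Sigma$ is contained in an arithmetic progression with $d+1$ terms.
\end{theorem}

\begin{proof}
Suppose that $\Sigma$ lies in no such progression. Passing to a subset of $\Sigma$ cannot increase $d$, so we may assume that $\Sigma$ is finite. It has at least two elements. Choose $M_0=A^{\min\Sigma}$. By Lemma~\ref{lem:d}, $d$ depends only on $\cL$ and $\cS$. Writing $\cL$ in terms of a positive power of $A$, which has the same invariant subspaces, we may assume $\{0,1\}\subseteq\Sigma\subseteq[0,1]$.

Take $\cS'$ and $e$ from Theorem~\ref{thm:main}(i). The distances from $\cS'$ to the invariant subspaces $\cU$ and $\cU\oplus\cH$ add up to $\dim\cH$. By Lemma~\ref{lem:powers},
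\[
\delta_A(\cS')\ \le\ \frac{e(e+3)}{4}\ \le\ \frac{e(e+1)}{2}.
\]
Together with \eqref{eq:main}, this gives $\delta_A(\cS)\le d(d+1)/2$.
\end{proof}

The threshold is optimal: the example of Theorem~\ref{thm:sharp} has $\delta_A(\cS)=d(d+1)/2$, and its exponents lie in no arithmetic progression. The number of terms is optimal too. Take $\Sigma=\{0,1,\dots,d\}$ and $\cS=\cK_p(A,\one)$, where $A$ is diagonal with $2p$ distinct positive entries. Then $\dim\cX\le d$, while $\delta_A(\cS)=p$ is as large as we please.

\subsection{Off-diagonal blocks of matrix functions}
\label{ssec:product}

It is noted in \cite[Section 2.3]{CS} that $\Ind{A}{\cS}=0$ implies $\Ind{A^s}{\cS}=0$. By running the descent with two separate indices, we now show that for irrational $s$ both can be small only when $\cS$ is nearly invariant. The result is a linear analogue of the planar Loomis--Whitney inequality \cite{LW}.

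\begin{theorem}
\label{thm:product}
Let $B=f(A)$, where either $A$ is Hermitian and $f(\lambda)=e^\lambda$, or $A$ is positive definite and $f(\lambda)=\lambda^s$ with $s$ irrational. Then for every subspace $\cS$,
\[
\delta_A(\cS)\ \le\ \Ind{A}{\cS}\,\Ind{B}{\cS}.
\]
Equality is attained for every pair of positive values of the two indices.
\end{theorem}

\begin{proof}
Let $q:=\Ind{A}{\cS}$ and $r:=\Ind{B}{\cS}$. The matrix $B$ is invertible. It has the same invariant subspaces as $A$, because $f$ is injective, so we may assume $r\ge1$.

\paragraph{Step 1: Descent.}
Let $\Ind{B}{\cN}\le r$. The \emph{neighbors} of $\cN$ are the subspace $\cN\cap B^{-1}\cN$ and all subspaces $\cQ$ with $\cN\subseteq\cQ\subseteq\cN+B\cN$. Each is at distance at most $r$ from $\cN$, and again has $B$-index at most $r$. For $\cN\cap B^{-1}\cN$ this holds because $I$ and $B$ map it into $\cN$. For $\cQ=\cN\oplus\cY$ it holds because $\cQ+B\cQ=\cN+B\cN+B\cY$.

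Starting from $\cS$, move to a neighbor of smaller $A$-index for as long as one exists. We end at a subspace $\cN$ with $\Ind{A}{\cN}=\rho\le q$ and $\dist(\cS,\cN)\le(q-\rho)r$. It remains to prove that $\delta_A(\cN)\le\rho r$, and we may assume $\rho\ge1$. Put $\cN':=\cN+B\cN$. By Lemma~\ref{lem:index}(i),(ii), the $A$-indices of the neighbors $\cN'$ and $\cN\cap B^{-1}\cN$ add up to at most $2\rho$. Neither is less than $\rho$, so $\Ind{A}{\cN'}=\rho$.

\paragraph{Step 2: A polynomial relation.}
Apply Lemma~\ref{lem:krylov} with $G=A$ to $\cN$ and to $\cN'$, obtaining $(\cU,v_j,k_j)$ and $(\cU',v_i',k_i')$ with $\cU\subseteq\cU'$. Both $v_j$ and $Bv_j$ belong to $(\cN')^{[k_j-1]}$. By \eqref{eq:krylov}, there are $\rho\times\rho$ polynomial matrices $P$ and $R$, with $(i,j)$ entries of degree at most $k_i'-k_j$, such that
\begin{equation}
\label{eq:PR}
v_j\equiv\sum_iP_{ij}(A)v_i',\qquad Bv_j\equiv\sum_iR_{ij}(A)v_i' \pmod{\cU'} .
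\end{equation}

We claim that $\det P\ne0$. Let $\cP$ be the space of polynomial vectors $p$ that lie in the column span of $P$ over $\F(t)$ and satisfy $\deg p_i<k_i'$ for all $i$. Put
\[
\cQ:=\cU'+\Big\{\sum_ip_i(A)v_i' \ \Big|\ p\in\cP\Big\}.
\]
Then $\cN\subseteq\cQ\subseteq\cN'$, so $\Ind{A}{\cQ}\ge\rho$. Let $c(p)\in\F^\rho$ list the coefficients of $t^{k_i'-1}$ in $p_i$. Polynomial vectors with independent $c(p)$ are independent over $\F(t)$, as one sees by dividing the $i$th entries by $t^{k_i'-1}$ and letting $t\to\infty$. Thus $\dim c(\cP)\le\rank P$. If $p\in\cP$ and $c(p)=0$, then $tp\in\cP$. Hence $\Ind{A}{\cQ}\le\dim c(\cP)\le\rank P$, and the claim follows.

Consequently $\Delta(t,y):=\det(yP(t)-R(t))$ is a nonzero polynomial of degree $\rho$ in $y$. With $u:=\dim\cU'/\cU$, its degree in $t$ is at most
\[
\sum_ik_i'-\sum_jk_j=\dim\cN'/\cN-u\ \le\ r-u .
\]

\paragraph{Step 3: Counting eigenvalues.}
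Let $\cH'\subseteq\cU'^\perp$ be the $A$-invariant subspace generated by the $v_i'$. By \eqref{eq:PR}, Lemma~\ref{lem:mult} applies to $\cH'$ with $\Theta(\lambda):=f(\lambda)P(\lambda)-R(\lambda)$. Here $\det\Theta(\lambda)=\Delta(\lambda,f(\lambda))$, so Lemma~\ref{lem:zeros} gives $\dim\cH'\le(\rho+1)(r-u+1)-1$. The subspace $\cN$ lies between the invariant subspaces $\cU$ and $\cU'\oplus\cH'$, and its distances to them add up to
\[
u+\dim\cH'\ \le\ \rho r+\rho+r\ \le\ 2\rho r+1 .
\]
One of the two distances is therefore at most $\rho r$, as required.

\paragraph{Step 4: Equality.}
Given $q,r\ge1$, let $A$ be diagonal with $n\ge2qr$ distinct positive entries, and let
\begin{equation}
\label{eq:box}
\cS:=\Span\{A^iB^j\one \mid 0\le i<r,\ 0\le j<q\}.
\end{equation}
Then $\Ind{A}{\cS}\le q$ and $\Ind{B}{\cS}\le r$, while $\delta_A(\cS)=qr$ by Lemma~\ref{lem:general}. The inequality just proved forces the two indices to be $q$ and $r$.
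\end{proof}

\begin{corollary}
\label{cor:blocks}
Let $A$ be Hermitian and partitioned into $2\times2$ blocks, with square diagonal blocks. For every function $g$ defined on the spectrum of $A$,
\[
\rank g(A)_{21}\ \le\ \rank A_{21}\cdot\rank(e^A)_{21}.
\]
Equality is attained for every pair of positive values of the ranks on the right.
\end{corollary}

\begin{proof}
Let $\cS$ be the first coordinate block, so that $\rank T_{21}=\Ind{T}{\cS}$ for every matrix $T$. An $A$-invariant subspace is $g(A)$-invariant, so Lemma~\ref{lem:index}(iii) gives $\Ind{g(A)}{\cS}\le\delta_A(\cS)$. Now apply Theorem~\ref{thm:product}. For equality, write the example \eqref{eq:box} in an orthonormal basis adapted to $\cS$, and take $g(\lambda)=\lambda^r$. Then $\cS+A^r\cS$ has dimension $2qr$ by Lemma~\ref{lem:zeros}.
\end{proof}

\section{Open problems}
\label{sec:open}

\begin{enumerate}[(i)]
\item Our hypothesis is that one space of $d$ directions serves all right-hand sides. It is strictly weaker to assume that the solutions for each $b$ lie in an affine subspace of dimension $d$, as an example in \cite[Section 4.1]{CS} shows. Which commuting families and subspaces satisfy the weaker condition?
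\item Let $A$ be positive definite, and let $s_1,\dots,s_D$ be linearly independent over $\mathbb{Q}$. Is it true that
\[
\delta_A(\cS)^{D-1}\le\prod_{i=1}^D\Ind{A^{s_i}}{\cS}\,?
\]
Theorem~\ref{thm:product} is the case $D=2$. Our argument does not reach $D\ge3$.
\item Is there a version of Theorem~\ref{thm:main} for numerical dimension? Smooth functions of one matrix are well approximated by rational functions, so such a version would have to allow more general curves.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:krylov}}
\label{app:krylov}

Put $\cS^{[-1]}:=\cS+G\cS$. The subspaces $\cS^{[l]}$ decrease with $l$ and equal $\cU$ for large $l$. For $l\ge0$ and $x\in\cS^{[l]}$ we have $Gx\in\cS^{[l-1]}$, and $Gx\in\cS^{[l]}$ if and only if $x\in\cS^{[l+1]}$. So $G$ induces injections
\[
\cS^{[l]}/\cS^{[l+1]}\ \longrightarrow\ \cS^{[l-1]}/\cS^{[l]},\qquad l\ge0 .
\]
For $l=0$ this is a bijection between spaces of dimension $e$.

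Choose a basis of the nonzero quotient with the largest $l$. Map it by $G$ to the next quotient, extend the image to a basis there, and continue down to $l=0$. Exactly $e$ vectors are introduced along the way. Let $v_i\in\cU^\perp$ represent a vector introduced in $\cS^{[l]}/\cS^{[l+1]}$, and put $k_i:=l+1$. Then for each $l\ge-1$, the vectors $G^{k_i-1-l}v_i$ with $k_i>l$ represent a basis of $\cS^{[l]}/\cS^{[l+1]}$. This gives both the linear independence and \eqref{eq:krylov}. \qed

\section{Proof of Lemma~\ref{lem:zeros}}
\label{app:zeros}

After substituting $\lambda=e^u$ in the first case, the function has the form $h(u)=\sum_jp_j(u)e^{c_ju}$. Here the $c_j$ are distinct real numbers, $\deg p_j<n_j$ with $n_j\ge1$ and $\sum_jn_j=\nu$, and the $p_j$ are not all zero. By passing to the real or imaginary part, we may assume that the coefficients are real.

We use induction on $\nu$. If $h$ is a constant multiple of $e^{c_1u}$, as it is when $\nu=1$, then it has no zeros. Otherwise the derivative of $e^{-c_1u}h(u)$ is a nontrivial sum of the same form, with $\nu-1$ in place of $\nu$. It has at most $\nu-2$ real zeros, so by Rolle's theorem $h$ has at most $\nu-1$, counted with multiplicity. \qed

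\begin{thebibliography}{99}

\bibitem{BCZ} C.~Bachoc, A.~Couvreur, and G.~Z\'emor, \emph{Towards a function field version of Freiman's theorem}, Algebr. Comb., 1 (2018), pp.~501--521.

\bibitem{BNR} A.~Beauville, M.~S. Narasimhan, and S.~Ramanan, \emph{Spectral curves and the generalised theta divisor}, J. Reine Angew. Math., 398 (1989), pp.~169--179.

\bibitem{BGM} A.~Bigatti, A.~V. Geramita, and J.~C. Migliore, \emph{Geometric consequences of extremal behavior in a theorem of Macaulay}, Trans. Amer. Math. Soc., 346 (1994), pp.~203--235.

\bibitem{Bru} P.~Brunovsk\'y, \emph{A classification of linear controllable systems}, Kybernetika, 6 (1970), pp.~173--188.

\bibitem{BC} J.~L. Burchnall and T.~W. Chaundy, \emph{Commutative ordinary differential operators}, Proc. London Math. Soc. (2), 21 (1923), pp.~420--440.

\bibitem{CS} L.~Cambier and R.~Sarkar, \emph{The index of invariance and its implications for a parameterized least squares problem}, arXiv:2008.11154, 2020.

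\bibitem{CZ} A.~Couvreur and G.~Z\'emor, \emph{Freiman's $3k-4$ theorem for function fields}, preprint, 2024.

\bibitem{HG} E.~Hallman and M.~Gu, \emph{LSMB: Minimizing the backward error for least-squares problems}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1295--1317.

\bibitem{Ham} Y.~O. Hamidoune, \emph{An isoperimetric method in additive theory}, J. Algebra, 179 (1996), pp.~622--630.

\bibitem{HS} M.~R. Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952), pp.~409--436.

\bibitem{Kru} W.~Kruskal, \emph{When are Gauss--Markov and least squares estimators identical? A coordinate-free approach}, Ann. Math. Statist., 39 (1968), pp.~70--75.

\bibitem{LKMV} M.~S. Liv\v{s}ic, N.~Kravitsky, A.~S. Markus, and V.~Vinnikov, \emph{Theory of Commuting Nonselfadjoint Operators}, Kluwer, Dordrecht, 1995.

\bibitem{LW} L.~H. Loomis and H.~Whitney, \emph{An inequality related to the isoperimetric inequality}, Bull. Amer. Math. Soc., 55 (1949), pp.~961--962.

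\bibitem{MPR} L.~W. Marcoux, A.~I. Popov, and H.~Radjavi, \emph{On almost-invariant subspaces and approximate commutation}, J. Funct. Anal., 264 (2013), pp.~1088--1111.

\bibitem{MZ} D.~Mirandola and G.~Z\'emor, \emph{Critical pairs for the product Singleton bound}, IEEE Trans. Inform. Theory, 61 (2015), pp.~4928--4937; numbering as in arXiv:1501.06419.

\bibitem{PS} C.~C. Paige and M.~A. Saunders, \emph{Solution of sparse indefinite systems of linear equations}, SIAM J. Numer. Anal., 12 (1975), pp.~617--629.

\bibitem{Pet} I.~Petrakiev, \emph{A step in Castelnuovo theory via Gr\"obner bases}, J. Reine Angew. Math., 619 (2008), pp.~49--73.

\bibitem{PSz} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Springer, New York, 1976.

\bibitem{Pop} A.~I. Popov, \emph{Almost invariant half-spaces of algebras of operators}, Integral Equations Operator Theory, 67 (2010), pp.~247--256.

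\bibitem{Sti} H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed., Springer, Berlin, 2009.

\bibitem{Inv26} \emph{Inverse theorems for MDS codes with small Schur squares}, preprint, arXiv:2612.22790, 2026.

\bibitem{Hull26} \emph{Quadratic hulls of MDS arcs and the Ball--Pepe projection conjecture}, preprint, arXiv:2612.14978, 2026.

\end{thebibliography}
\end{document}
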